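\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\It}{\widetilde{I}}

\title{On the Failure of Non-Shannon-Type Inequalities for Subadditive Mutual $f$-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abin and Gohari gave a fourth-order differential condition on $f$ under which the mutual $f$-information $\It_f(X;Y)=D_f(p_{XY}\|p_Xp_Y)$ is subadditive over conditionally independent observations. For such observations, their argument in fact gives every Shannon-type inequality for the set function $S\mapsto\It_f(X;Y_S)$. We show that this conclusion cannot be extended to all linear information inequalities. We construct explicit generators that satisfy their condition, whose information is within a factor arbitrarily close to one of Shannon's, and for which five observations violate an inequality of Makarychev, Makarychev, Romashchenko, and Vereshchagin. Using a computer-assisted result of Dougherty, Freiling, and Zeger, we show that some information inequality already fails with four observations, the smallest number possible. Finally, under smoothness and growth assumptions, we derive a sixth-order differential inequality that $f$ must obey if all information inequalities are to hold. It follows that the generators satisfying all of them are nowhere dense in the Abin--Gohari class, in the local $C^4$ topology.
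\end{abstract}

\section{Introduction}

Much of the usefulness of mutual information comes from the linear inequalities that it satisfies. Let $(Y_i)_{i\in V}$ be conditionally independent given $X$. Then $S\mapsto I(X;Y_S)$ obeys every linear inequality that is valid for joint entropies. These include subadditivity and the other consequences of monotonicity and submodularity, which are called \emph{Shannon-type} inequalities. They also include the \emph{non-Shannon-type} inequalities, the first of which was found by Zhang and Yeung~\cite{ZY98}.

For a convex $f$ with $f(1)=0$, the $f$-divergence and the mutual $f$-information are
\[
D_f(p\|q)=\sum_x q(x)f\!\left(\frac{p(x)}{q(x)}\right),
\qquad
\It_f(X;Y)\triangleq D_f(p_{XY}\|p_Xp_Y).
\]
Polyanskiy and Wu~\cite[Section~7.8]{PW} asked which generators other than $x\log x$ and $(x-1)\log x$ make $S\mapsto\It_f(X;Y_S)$ subadditive. Abin and Gohari~\cite[Theorem~1]{AG} found a large class. With $g(x)=x^2f''(x)$, their condition is that, for some $\eta>0$ and $\ell\in\mathbb{R}$,
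\begin{equation}\label{eq:AG}
g''(x)<0
\quad\text{and}\quad
g(x)+\frac{2(g'(x)-\eta)^2}{-g''(x)}\leq 2\eta+\ell(x-1)
\qquad\text{for all }x>0.
\end{equation}

Two observations suggest that much more than subadditivity might follow from \eqref{eq:AG}. First, the proof in~\cite{AG} gives all Shannon-type inequalities (Lemma~\ref{lem:poly}). Second, one of the new measures in~\cite{AG} turns out to be a multiple of a conditional Shannon information, so it satisfies the non-Shannon-type inequalities as well (Example~\ref{ex:entropic}). In this paper, we show that the second phenomenon is exceptional.

\subsection*{Failure of non-Shannon-type inequalities}

Our first result concerns the generators determined by
\[
x^2f''(x)=x+\frac{\kappa x}{x+(1+x^k)^{1/k}},\qquad 0<\kappa\leq1,\quad k\geq1.
\]
They satisfy \eqref{eq:AG}, and $I\leq\It_f\leq(1+\kappa)I$. For every $\kappa$ and all sufficiently large $k$, we construct five conditionally independent observations that violate the inequality of Makarychev, Makarychev, Romashchenko, and Vereshchagin (MMRV)~\cite{MMRV}. The violation survives when four terms on the larger side of that inequality are multiplied by any prescribed constant, provided $k$ is large enough.

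The mechanism is as follows. Condition \eqref{eq:AG} bounds $-g''$ from below but not from above, so $g$ may almost have a corner. Two weak observations are then much more redundant when the likelihood ratio is at the corner than when it is elsewhere. A third observation moves the likelihood ratio away from the corner, and thereby behaves like information common to the first two. We then add ``switch'' observations that, for Shannon information, would limit how much common information there can be.

Our second result lowers the number of observations to four, at the price of not naming the violated inequality. It uses the computer-assisted result of Dougherty, Freiling, and Zeger~\cite{DFZ} that the Zhang--Yeung inequality is implied by other valid inequalities. With three observations, no information inequality can fail under \eqref{eq:AG}.

\subsection*{A necessary condition of order six}

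Call $f$ \emph{entropic} if $S\mapsto\It_f(X;Y_S)$ always satisfies all linear information inequalities. One might try to obtain this property by tightening \eqref{eq:AG}. We show that no condition that is stable under small perturbations of $f$ and its first four derivatives can do so. Suppose that $f$ is entropic, that it is $C^6$ near $1$, and that $f(x)/x-\eta\log x$ has a finite limit at infinity. We prove that a transform $\Psi$ of $f$ satisfies the lower bound
\[
\Psi^{(6)}(1)\geq-192\,\Psi^{(4)}(1).
\]
Consequently, entropic generators are nowhere dense among those satisfying \eqref{eq:AG}, in the local $C^4$ topology. We also obtain a counterexample in closed form.

\subsection*{Related work and organization}

Submodularity of Shannon information under conditional independence is classical and underlies greedy observation selection~\cite{KG}. Several other standard submodular objectives have explicit representations as entropies~\cite{Iyer}. For $f$-divergences from a product measure, Masiha, Gohari, and Yassaee~\cite{MGY} proved supermodularity when $1/f''$ is concave.

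The closest work on non-Shannon-type inequalities for $f$-information is that of Wang and Gohari~\cite{WG}, who proved a generalization of the Zhang--Yeung inequality. Their inequality contains a second dependence measure, defined by a supremum over auxiliary variables, so it does not conflict with our results. In the quantum setting, Sun~\cite{Sun} recently showed that von Neumann entropy violates a conditional Zhang--Yeung inequality. That example rests on polymatroid duality (see~\cite{Kaced}), which plays no role here. Our switches use a known pattern, in which each of two independent variables makes a dependent pair conditionally independent; it comes from the study of four-variable conditional independence~\cite{MS}. We know of no earlier generator for which all Shannon-type inequalities were shown to hold and a non-Shannon-type inequality to fail.

Section~II recalls the inequalities that we need and states the counterexamples. Section~III treats entropic generators. The longer proofs are deferred to the appendix.

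\subsection*{Notation}

All alphabets are finite, and logarithms are natural. A \emph{generator} is a continuous convex function $f:[0,\infty)\to\mathbb{R}$ with $f(1)=0$. We write $\mathcal{A}$ for the class of~\cite[Theorem~1]{AG}, namely the generators that are $C^4$ on $(0,\infty)$ and satisfy \eqref{eq:AG}.

Set functions $F:2^V\to\mathbb{R}$ satisfy $F(\emptyset)=0$. Unions are written by juxtaposition, and
\[
F(i;j|K)\triangleq F(iK)+F(jK)-F(ijK)-F(K),\qquad F(i;j)\triangleq F(i;j|\emptyset).
\]
The letters $A,B,B_j,C,D$ denote elements of $V$. A linear functional $L$ of $F$ is \emph{valid}, and $L\geq0$ is an \emph{information inequality}, if $L(F)\geq0$ whenever $F(S)=H(Y_S)$ for some random variables $(Y_i)_{i\in V}$.

\section{Profiles of Mutual $f$-Information}

\begin{definition}
An $f$-\emph{profile} on $V$ is a set function $F(S)=\It_f(X;Y_S)$, where the observations $(Y_i)_{i\in V}$ are conditionally independent given $X$. A generator $f$ is \emph{entropic} if every $f$-profile, on every finite set $V$, satisfies every information inequality.
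\end{definition}

The next lemma is implicit in~\cite{AG}.

\begin{lemma}\label{lem:poly}
If $f\in\mathcal{A}$, then every $f$-profile is monotone and submodular. It therefore satisfies all Shannon-type inequalities.
\end{lemma}
\begin{proof}
Monotonicity is data processing. For a distribution $r_X$, put $r_{XY_i}=r_Xp_{Y_i|X}$ and
\[
\Theta_i(r_X)=\sum_y r_{Y_i}(y)D_f(r_{X|Y_i=y}\|p_X)-D_f(r_X\|p_X).
\]
By~\cite[Lemma~4]{AG}, $\Theta_i$ is concave. For distinct $i,j\notin K$, conditional independence gives $F(iK)-F(K)=\E\,\Theta_i(p_{X|Y_K})$, and likewise with $jK$ in place of $K$. Since $p_{X|Y_K}=\E[p_{X|Y_{jK}}\mid Y_K]$, Jensen's inequality gives $F(i;j|K)\geq0$.
\end{proof}

We use the following linear functionals of $F$:
\[
R_A\triangleq F(C;D|A),\quad R_C\triangleq F(A;D|C),\quad R_D\triangleq F(A;C|D),\quad W\triangleq F(C;D)-F(C;D|A).
\]
The functional $W$ is symmetric in $A,C,D$. The Zhang--Yeung inequality~\cite{ZY98} reads
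\begin{equation}\label{eq:ZY}
Z\triangleq R_A+R_C+R_D-W+F(C;D|B)+F(A;B)\geq0.
\end{equation}

\begin{lemma}[\cite{MMRV}]\label{lem:MMRV}
For every $m\geq2$, the following is an information inequality on $\{A,B_1,\dots,B_m,C,D\}$:
\begin{equation}\label{eq:MMRV}
(m-1)W\leq R_C+R_D+\sum_{j=1}^mF(C;D|B_j)+\sum_{j=1}^mF(B_j)-F(B_1\cdots B_m).
\end{equation}
\end{lemma}

The case $m=2$ is known as the MMRV inequality. The standard proof is recalled in Appendix~\ref{app:MMRV}.

\begin{lemma}[\cite{DFZ}]\label{lem:DFZ}
There is a linear functional $L$ on the set functions on $\{A,B,C,D\}$, not a multiple of $Z$, such that both $L$ and $Z-L$ are valid.
\end{lemma}

This restates the computer-assisted result of~\cite{DFZ} that \eqref{eq:ZY} is \emph{superseded}, meaning that it is implied by finitely many other four-variable information inequalities. By Farkas' lemma, $Z$ is a non-negative combination of these, and $L$ can be any nonzero term of the combination. Only Theorem~\ref{thm:four} depends on Lemma~\ref{lem:DFZ}.

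\subsection{New Results on Non-Shannon-Type Inequalities}

For $0<\kappa\leq1$ and $1\leq k<\infty$, define
\begin{equation}\label{eq:family}
s_k(x)=\frac{x}{x+(1+x^k)^{1/k}},
\qquad
f_{k,\kappa}(x)=x\log x+\kappa\int_1^x(x-t)\frac{s_k(t)}{t^2}\,dt.
\end{equation}

\begin{theorem}\label{thm:five}
Every $f_{k,\kappa}$ belongs to $\mathcal{A}$ and satisfies
\[
I(X;Y)\leq\It_{f_{k,\kappa}}(X;Y)\leq(1+\kappa)I(X;Y)\qquad\text{for all }p_{XY}.
\]
Fix $\kappa\in(0,1]$ and $M\geq1$. For all sufficiently large $k$, there is an $f_{k,\kappa}$-profile on $\{A,B_1,B_2,C,D\}$ such that
\begin{align}
F(C;D)>{}&F(C;D|A)+F(B_1;B_2)\nonumber\\
&+M\bigl[F(A;C|D)+F(A;D|C)+F(C;D|B_1)+F(C;D|B_2)\bigr].\label{eq:viol}
\end{align}
In particular, this profile violates \eqref{eq:MMRV} with $m=2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

\begin{theorem}\label{thm:four}
Fix $\kappa\in(0,1]$. For all sufficiently large $k$, some $f_{k,\kappa}$-profile with four observations violates an information inequality.
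\end{theorem}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

Every information inequality in at most three variables is of Shannon type~\cite{ZY97}. By Lemma~\ref{lem:poly}, the number four is therefore optimal within $\mathcal{A}$.

\begin{remark}
Information inequalities are preserved by non-negative combinations and by limits. Hence the profiles in Theorems~\ref{thm:five} and~\ref{thm:four} are not limits of non-negative combinations of entropy functions, whatever random variables are used.
\end{remark}

\begin{remark}
Theorem~\ref{thm:four} does not assert that \eqref{eq:ZY} itself fails. Our construction meets \eqref{eq:ZY} with equality to leading order, and the proof exploits this tightness. We do not know whether \eqref{eq:ZY} holds for every $f\in\mathcal{A}$.
\end{remark}

\section{Entropic Generators}

The generator $x\log x$ is entropic. Indeed, Mat\'u\v{s} and Csirmaz~\cite{MC} proved that $S\mapsto H(Y_S)-\sum_{i\in S}H(Y_i|Y_{V\setminus i})$ is always a limit of entropy functions. The profile $I(X;Y_S)=H(Y_S)-\sum_{i\in S}H(Y_i|X)$ is obtained from it by adding $\sum_{i\in S}I(X;Y_i|Y_{V\setminus i})$, which is the entropy function of suitable independent variables. The class $\mathcal{A}$ also has entropic members.

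\begin{example}\label{ex:entropic}
Let $\lambda\in(0,1)$. Independently of the observations given $X$, let $U$ equal $X$ with probability $\lambda$, and let $U$ be a fresh sample from $p_X$ otherwise. Then
\[
I(X;Y_S|U)=I(X;Y_S)-I(U;Y_S)=\It_f(X;Y_S),
\]
where $f(x)=x\log x-(\lambda x+1-\lambda)\log(\lambda x+1-\lambda)$. The left side is an average of Shannon profiles, so $f$ is entropic. Taking $\lambda=1/2$ and doubling gives $2x\log x-(x+1)\log\frac{x+1}{2}$, the third generator in~\cite[Example~1]{AG}.
\end{example}

We say that a generator $f$ has \emph{regular growth} if, for some $\eta\geq0$,
\[
f(x)=\eta x\log x+\varphi(x),\qquad\text{where }\lim_{x\to\infty}\varphi(x)/x\text{ exists and is finite}.
\]
For such $f$ and $\tau\in(0,1)$, define
\begin{equation}\label{eq:Psi}
\Psi_\tau(r)\triangleq\eta r\log r-\tau r\varphi(1/r),\qquad r>0.
\end{equation}
When $f$ is twice differentiable and $s(x)=x^2\varphi''(x)$, we have
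\begin{equation}\label{eq:Psi2}
\Psi_\tau''(r)=\frac{\eta-\tau s(1/r)}{r}.
\end{equation}

\begin{theorem}\label{thm:six}
Let $f$ be a generator of regular growth that is $C^6$ near $1$. Suppose that all $f$-profiles satisfy \eqref{eq:MMRV} for every $m\geq2$, as is the case when $f$ is entropic. Then
\begin{equation}\label{eq:six}
(1-\tau)^2\,\Psi_\tau^{(6)}(1)+48\,\Psi_\tau^{(4)}(1)\geq0\qquad\text{for all }\tau\in(0,1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:six}.
\end{proof}

The bound quoted in the introduction is the case $\tau=1/2$. By the \emph{local $C^4$ topology} we mean uniform convergence on compact subsets of $[0,\infty)$, together with uniform convergence of the first four derivatives on compact subsets of $(0,\infty)$.

\begin{corollary}\label{cor:dense}
In the local $C^4$ topology, the members of $\mathcal{A}$ that are not entropic form an open and dense subset of $\mathcal{A}$.
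\end{corollary}
\begin{proof}
See Appendix~\ref{app:dense}.
\end{proof}

The corollary needs no growth or $C^6$ assumption. It shows that no nonempty open subset of $\mathcal{A}$ consists of entropic generators.

\begin{example}\label{ex:closed}
The generator
\[
f(x)=x\log x+\tfrac12(\sqrt{x}-1)^2+10^{-15}\bigl(1-\sqrt{x}\cos(1000\log x)\bigr)
\]
belongs to $\mathcal{A}$ and is not entropic. Its first two terms form a generator from~\cite[Example~1]{AG}. The log-periodic form of the last term is borrowed from~\cite[Examples~2 and~3]{AG}, where it serves a different purpose.
\end{example}

The calculations for this example are in Appendix~\ref{app:closed}.

\begin{remark}
We do not claim that \eqref{eq:six} is sufficient. In particular, we leave open whether the first, second, and fourth generators in~\cite[Example~1]{AG} are entropic.
\end{remark}

\appendix

\subsection{Proof of Lemma~\ref{lem:MMRV}}\label{app:MMRV}

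Identify each index with its random variable. No term of \eqref{eq:MMRV} contains both $A$ and some $B_j$. We may therefore assume that $A\to(C,D)\to(B_1,\dots,B_m)$ is a Markov chain. For each $j$,
\begin{align*}
W&=I(A;C)+I(A;D)-I(A;CD)\\
&\leq I(A;B_jC)+I(A;B_jD)-I(A;B_jCD)\\
&=I(A;B_j)+I(C;D|B_j)-I(C;D|AB_j)\leq I(A;B_j)+I(C;D|B_j).
\end{align*}
Moreover,
\[
\sum_jI(A;B_j)\leq\sum_jH(B_j)-H(B_1\cdots B_m)+I(A;B_1\cdots B_m),
\]
and $I(A;B_1\cdots B_m)\leq I(A;CD)=W+R_C+R_D$. Summing the first display over $j$ gives \eqref{eq:MMRV}.

\subsection{Proof of Theorem~\ref{thm:five}}\label{app:five}

We first check the properties of $f_{k,\kappa}$. Since $0\leq s_k(x)\leq\min\{x,1\}$, the function $f_{k,\kappa}$ is a generator of regular growth with $\eta=1$. It is smooth on $(0,\infty)$. Both $f_{k,\kappa}(x)-x\log x$ and $(1+\kappa)x\log x-f_{k,\kappa}(x)$ are convex and vanish at $1$, which gives the comparison with $I(X;Y)$.

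Write $s_k=1-1/\rho$, where $\rho(x)=1+x(1+x^k)^{-1/k}$. The derivative $\rho'(x)=(1+x^k)^{-1-1/k}$ is positive and decreasing. Hence
\[
-s_k''=\frac{2\rho'^2}{\rho^3}-\frac{\rho''}{\rho^2}\geq\frac{2\rho'^2}{\rho^3}>0,
\qquad
s_k+\frac{2(s_k')^2}{-s_k''}\leq1-\frac1\rho+\frac1\rho=1.
\]
Thus $g=x+\kappa s_k$ satisfies \eqref{eq:AG} with $\eta=\ell=1$.

The violation is built in three lemmas. Let $\xi$ be uniform on $\{-1,1\}^V$, and let $\E$ denote expectation over $\xi$. Given a function $h(\xi)>0$ with $\E h=1$, and $\Psi_\tau$ as in \eqref{eq:Psi}, put
\begin{equation}\label{eq:J}
h_S=\E[h\mid\xi_S],\qquad J(S)=-\E\,\Psi_\tau(h_S).
\end{equation}
Note that $J(\emptyset)=-\Psi_\tau(1)=0$. Call a linear functional \emph{neutral} if it vanishes on the two set functions $S\mapsto|S|$ and $S\mapsto\mathbf{1}\{S\neq\emptyset\}$. Substitution shows that $Z$, $R_A$, $R_C$, and $R_D$ are neutral, as are the differences between the two sides of \eqref{eq:MMRV} and of \eqref{eq:viol}.

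\begin{lemma}\label{lem:transfer}
Let $f$ have regular growth, let $\tau\in(0,1)$, and suppose that $h\geq\tau$ and $\E h=1$. There are $f$-profiles $F_N$ on $V$ such that $L(F_N)\to L(J)$ as $N\to\infty$ for every neutral $L$.
\end{lemma}
\begin{proof}
Let $[N]=\{1,\dots,N\}$. The variable $X$ takes a special value $\star$ with probability $\tau$. It takes each value $(z,u)\in\{-1,1\}^V\times[N]^V$ with probability $(h(z)-\tau)(2N)^{-|V|}$. Given $X=\star$, the $Y_i$ are independent and uniform on $\{-1,1\}\times[N]$. Given $X=(z,u)$, set $Y_i=(z_i,u_i)$. The observations are conditionally independent given $X$, and
\[
\Pr[Y_S=(z_S,u_S)]=h_S(z_S)(2N)^{-|S|}.
\]
Since $H(Y_S|X)=\tau|S|\log(2N)$, it follows that
\[
I(X;Y_S)=(1-\tau)|S|\log(2N)-\E[h_S\log h_S].
\]

Next consider $\sum_xp_X(x)D_\varphi(p_{Y_S|X=x}\|p_{Y_S})$ for $S\neq\emptyset$, where $D_\varphi$ is given by the same formula as $D_f$. The value $\star$ contributes $\tau\E[h_S\varphi(1/h_S)]$. For $x=(z,u)$, we have
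\[
D_\varphi(p_{Y_S|X=x}\|p_{Y_S})=q\varphi(1/q)+(1-q)\varphi(0),\qquad q=h_S(z_S)(2N)^{-|S|}.
\]
This converges to $c_\varphi=\varphi(0)+\lim_{t\to\infty}\varphi(t)/t$, uniformly in $(z,u)$. Therefore
\[
F_N(S)=J(S)+(1-\tau)\bigl[\eta|S|\log(2N)+c_\varphi\mathbf{1}\{S\neq\emptyset\}\bigr]+o(1).
\]
A neutral functional annihilates the bracket.
\end{proof}

We now choose $h$. Let $m\geq1$ and $V=\{A,B_1,\dots,B_m,C,D\}$. Put
\[
\Sigma=\sum_{j=1}^m\xi_{B_j},\qquad T=\frac{m\operatorname{sgn}\Sigma}{\E|\Sigma|},
\]
with $\operatorname{sgn}0=0$. By symmetry, $\E T=0$ and $\E[T\xi_{B_j}]=1$, so $\E[T\mid\xi_{B_j}]=\xi_{B_j}$. H\"older's inequality gives $m=\E\Sigma^2\leq(\E|\Sigma|)^{2/3}(\E\Sigma^4)^{1/3}$. As $\E\Sigma^4\leq3m^2$, we obtain $|T|\leq\sqrt{3m}$.

For amplitudes $a,c,d>0$, attached to $A,C,D$ respectively, define
\begin{equation}\label{eq:h}
h=1+a\,\xi_A+c\,\xi_C(1+T)+d\,\xi_D(1-T).
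\end{equation}
Then $\E h=1$. Since $|1+T|+|1-T|=2\max\{1,|T|\}$,
\begin{equation}\label{eq:hbound}
|h-1|\leq(1+2\sqrt{3m})\max\{a,c,d\}.
\end{equation}
Let $\Delta_t$ denote the operator $\Delta_t\psi(r)=\frac12[\psi(r+t)+\psi(r-t)]-\psi(r)$.

\begin{lemma}\label{lem:switch}
Suppose that the function $h$ in \eqref{eq:h} is positive. Then $J$ vanishes on all subsets of $\{B_1,\dots,B_m\}$, and $J(A;B_j)=J(C;D|B_j)=0$ for every $j$. Moreover,
\begin{equation}\label{eq:WR}
W(J)=-\Delta_a\Delta_c\Delta_d\Psi_\tau(1),\qquad R_A(J)=\Delta_c\Delta_d\Psi_\tau(1)-W(J).
\end{equation}
The formulas for $R_C(J)$ and $R_D(J)$ have $\Delta_a\Delta_d$ and $\Delta_a\Delta_c$, respectively, in place of $\Delta_c\Delta_d$.
\end{lemma}
\begin{proof}
For $S\subseteq\{B_1,\dots,B_m\}$, we have $h_S=1$ and $h_{AS}=h_A$. Thus $J(S)=0$ and $J(A;B_j)=0$. Next,
\[
h_{B_jCD}=1+c\,\xi_C(1+\xi_{B_j})+d\,\xi_D(1-\xi_{B_j}).
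\]
When $\xi_{B_j}=1$, this gives $h_{B_jCD}=h_{B_jC}$ and $h_{B_jD}=h_{B_j}$. When $\xi_{B_j}=-1$, the same holds with $C$ and $D$ exchanged. In both cases the four terms of $J(C;D|B_j)$ cancel pointwise.

Finally, $h_{ACD}=1+a\xi_A+c\xi_C+d\xi_D$. Hence $J(ACD)=-(1+\Delta_a)(1+\Delta_c)(1+\Delta_d)\Psi_\tau(1)$, and removing an index removes the corresponding factor. Expanding gives \eqref{eq:WR}.
\end{proof}

Let $s_\infty(x)=x/(x+\max\{1,x\})$, and define $f_{\infty,\kappa}$ by \eqref{eq:family}. This is a generator of regular growth with $\eta=1$. By dominated convergence, $f_{k,\kappa}\to f_{\infty,\kappa}$ pointwise on $[0,\infty)$ as $k\to\infty$.

\begin{lemma}\label{lem:corner}
Take $f=f_{\infty,\kappa}$ and $\tau=1/2$. Fix $m\geq1$, $\alpha\in(0,1]$, and $i\in\{A,C,D\}$. In \eqref{eq:h}, give $i$ the amplitude $\alpha\epsilon$ and the other two indices the amplitude $\epsilon$. As $\epsilon\downarrow0$, the set function $96J/(\kappa\epsilon^3)$ satisfies
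\begin{equation}\label{eq:limits}
W\to3\alpha^2-\tfrac32\alpha^3,\qquad
R_i\to2-3\alpha^2+\tfrac32\alpha^3,\qquad
R_j\to\tfrac12\alpha^3\quad(j\in\{A,C,D\}\setminus\{i\}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:Psi2},
\[
\Psi_{1/2}''(r)=\frac1r\left(1-\frac{\kappa}{2(1+\max\{1,r\})}\right).
\]
This function is continuous, and smooth up to $r=1$ from each side. Its derivative jumps upward by $\kappa/8$ at $r=1$. The third derivative of $\chi(u)=|u|^3$ jumps by $12$ at $0$. Thus, for a polynomial $P$ of degree at most three,
\[
\Psi_{1/2}(1+u)=P(u)+\frac{\kappa}{96}\chi(u)+O(u^4).
\]
A product of two or more operators $\Delta_t$ annihilates $P$, and the remainder contributes $O(\epsilon^4)$ to \eqref{eq:WR}. It remains to evaluate the contribution of $\chi$. For independent uniform signs $\xi_1,\xi_2,\xi_3$,
\[
\E|\xi_1+\xi_2|^3=4,\qquad
\E|\xi_1+\alpha\xi_3|^3=1+3\alpha^2,\qquad
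\E|\xi_1+\xi_2+\alpha\xi_3|^3=4+3\alpha^2+\tfrac12\alpha^3.
\]
By inclusion--exclusion,
\[
\Delta_1^2\chi(0)=2,\qquad
\Delta_\alpha\Delta_1\chi(0)=3\alpha^2-\alpha^3,\qquad
\Delta_\alpha\Delta_1^2\chi(0)=-3\alpha^2+\tfrac32\alpha^3.
\]
Since $\chi$ is homogeneous of degree three, \eqref{eq:WR} gives \eqref{eq:limits}.
\end{proof}

We can now finish the proof. Take $m=2$, $i=A$, and $\alpha=1/M$. Let $L$ be the right side of \eqref{eq:viol} minus its left side. By Lemmas~\ref{lem:switch} and~\ref{lem:corner},
\[
\frac{96\,L(J)}{\kappa\epsilon^3}\longrightarrow M\alpha^3-3\alpha^2+\tfrac32\alpha^3=\alpha^2\bigl(\tfrac32\alpha-2\bigr)<0.
\]
Fix $\epsilon$ so small that $L(J)<0$ and, by \eqref{eq:hbound}, $h\geq1/2$. Since $L$ is neutral, Lemma~\ref{lem:transfer} gives a joint distribution whose $f_{\infty,\kappa}$-profile satisfies $L(F)<0$. For this fixed distribution, $L(F)$ is a linear combination of finitely many values of the generator. By pointwise convergence, the $f_{k,\kappa}$-profile of the same distribution satisfies $L(F)<0$ for all sufficiently large $k$.

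\subsection{Proof of Theorem~\ref{thm:four}}\label{app:four}

Let $V=\{A,B,C,D\}$, and let $L$ be as in Lemma~\ref{lem:DFZ}. We first determine the form of $L$.

\begin{lemma}\label{lem:span}
There are real numbers $b,b_A,b_C,b_D$ such that $L=bZ+b_AR_A+b_CR_C+b_DR_D$.
\end{lemma}
\begin{proof}
On entropy functions we have $0\leq L\leq Z$. Hence $L$ vanishes on every entropy function on which $Z$ vanishes. The functions $e_K(S)=\mathbf{1}\{K\subseteq S\}$, for $\emptyset\neq K\subseteq V$, form a basis of the $15$-dimensional space of set functions. Up to the factor $\log2$, the following eleven functions are entropy functions:
\begin{enumerate}
\item $e_i$ for $i\in V$, realized by one uniform bit held by $i$;
\item $\sum_{i\in K}e_i-e_K$ for $K\in\{BC,BD,ABC,ABD,ABCD\}$, realized by a uniform bit string of even parity on $K$;
\item $\mathbf{1}\{S\cap ACD\neq\emptyset\}$ and $\mathbf{1}\{S\neq\emptyset\}$, realized by one bit shared by $ACD$ or by all of $V$.
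\end{enumerate}

We have $e_K(i;j|K')=0$ unless $ij\subseteq K\subseteq ijK'$. Consequently, each of
\[
R_A,\quad R_C,\quad R_D,\quad W,\quad F(C;D|B),\quad F(A;B)
\]
vanishes on the first nine functions, which are linearly independent. On the last two functions, these six functionals take the values $(0,0,0,1,1,0)$ and $(0,0,0,1,0,1)$. Thus all eleven functions are linearly independent. They are annihilated by $Z,R_A,R_C,R_D$, and therefore also by $L$.

Their annihilator has dimension four. Evaluation at $e_{AB}$, and then at $e_{CD},e_{AD},e_{AC}$, shows that $Z,R_A,R_C,R_D$ are linearly independent. These four functionals therefore span the annihilator.
\end{proof}

In particular, $L$ and $Z-L$ are neutral. Apply Lemmas~\ref{lem:switch} and~\ref{lem:corner} with $m=1$ and $B_1=B$. Let $Z^*$, $L^*$, and $R_j^*$ denote the limiting values of the corresponding functionals on $96J/(\kappa\epsilon^3)$. They depend on $i$ and $\alpha$, and \eqref{eq:limits} gives
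\[
Z^*=2-6\alpha^2+4\alpha^3=2(1-\alpha)^2(1+2\alpha).
\]

Suppose that $0\leq L^*\leq Z^*$ for every $i\in\{A,C,D\}$ and every $\alpha\in(0,1]$. Then $L^*-bZ^*=O((1-\alpha)^2)$ as $\alpha\uparrow1$. On the other hand, \eqref{eq:limits} gives
\[
L^*-bZ^*=\sum_jb_jR_j^*
=\frac12\sum_jb_j+\frac32(1-\alpha)\Bigl(2b_i-\sum_jb_j\Bigr)+O((1-\alpha)^2),
\]
where $j$ ranges over $\{A,C,D\}$. It follows that $\sum_jb_j=0$, and then that $b_i=0$ for every $i$. Thus $L=bZ$, contrary to the choice of $L$.

Hence, for some $i$ and $\alpha$, one of the valid functionals $L$ and $Z-L$ has a negative limit. Fix $\epsilon$ so small that this functional is negative on $J$ and $h\geq1/2$. By Lemma~\ref{lem:transfer}, it is negative on some $f_{\infty,\kappa}$-profile on $V$. By pointwise convergence, it is negative on the $f_{k,\kappa}$-profile of the same distribution for all sufficiently large $k$.

\subsection{Proof of Theorem~\ref{thm:six}}\label{app:six}

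Fix $\tau\in(0,1)$. For $m\geq2$, use \eqref{eq:h} with
\[
a=c=d=t=\frac{1-\tau}{1+2\sqrt{3m}}.
\]
By \eqref{eq:hbound}, $h\geq\tau$. Since all $f$-profiles satisfy \eqref{eq:MMRV}, Lemma~\ref{lem:transfer} shows that $J$ does too. By Lemma~\ref{lem:switch}, the inequality for $J$ is
\[
-(m-1)\Delta_t^3\Psi_\tau(1)\leq2\Delta_t^2\Psi_\tau(1)+2\Delta_t^3\Psi_\tau(1).
\]
As $m\to\infty$, we have $t\to0$, and Taylor's theorem gives
\[
\Delta_t^j\Psi_\tau(1)=(t^2/2)^j\bigl(\Psi_\tau^{(2j)}(1)+o(1)\bigr),\qquad j=2,3.
\]
Rearranging and multiplying by $96/t^4$, we obtain
\[
12(m+1)t^2\bigl(\Psi_\tau^{(6)}(1)+o(1)\bigr)+48\,\Psi_\tau^{(4)}(1)+o(1)\geq0.
\]
Since $12(m+1)t^2\to(1-\tau)^2$, this proves \eqref{eq:six}.

\subsection{Proof of Corollary~\ref{cor:dense}}\label{app:dense}

A violation is a strict inequality involving finitely many values of $f$, so the non-entropic generators form an open set. For density, take $f\in\mathcal{A}$ with constants $\eta$ and $\ell$. We modify $f$ three times. Each modification stays in $\mathcal{A}$ and can be made arbitrarily small in the local $C^4$ topology.

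\emph{Step 1: regular growth.} Put $s(x)=g(x)-\eta x$. Wherever $s'\neq0$, let $w=1/s'$, so that $w'=-s''/(s')^2>0$. There, the second part of \eqref{eq:AG} reads
\begin{equation}\label{eq:w}
g(x)+\frac{2}{w'(x)}\leq2\eta+\ell(x-1).
\end{equation}
We claim that $s'>0$ everywhere. Otherwise, since $s''<0$, we would have $s'<0$ and $w<0$ on a half-line. On that half-line, \eqref{eq:w} and $g\geq0$ give $w'(x)\geq2/(2\eta+\ell(x-1))>0$. The integral of this bound diverges, which contradicts $w<0$.

For $x_0>1$, put $\widehat w(x)=w(x)+(\max\{x-x_0,0\})^2$. Let $\widehat s$ agree with $s$ on $(0,x_0]$ and have derivative $1/\widehat w$. Then $\widehat s$ is $C^2$, increasing, and bounded above. Moreover, $\widehat s\leq s$ and $\widehat w'\geq w'>0$. Thus $\widehat g=\eta x+\widehat s$ is positive and satisfies \eqref{eq:AG}. The generator that equals $f$ on $[0,x_0]$ and has second derivative $\widehat g(x)/x^2$ lies in $\mathcal{A}$. It has regular growth because $\widehat s(x)/x^2$ is integrable at infinity. It tends to $f$ as $x_0\to\infty$, so we may assume that $f$ has regular growth.

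\emph{Step 2: slack.} For small $\delta>0$, replace $(f,\eta,\ell)$ by $(f+\delta x\log x,\eta+\delta,\ell+\delta)$. The second inequality in \eqref{eq:AG} now holds with slack at least $\delta$. On $[1/2,2]$, both $g$ and $-g''$ are bounded away from zero. Therefore any perturbation that is supported in $[1/2,2]$, vanishes at $1$, and has small enough $C^4$ norm preserves membership in $\mathcal{A}$. It also preserves regular growth.

\emph{Step 3: the sixth derivative.} Let $P$ be the fourth-order Taylor polynomial of $f$ at $1$. Let $\zeta$ be a smooth function supported in $[-1,1]$ and equal to $1$ near $0$. For $\Lambda>0$ and $0<\sigma<1/2$, put
\[
f_\sigma(x)=f(x)+\zeta\!\left(\frac{x-1}{\sigma}\right)\bigl[P(x)+\Lambda(x-1)^6-f(x)\bigr].
\]
For fixed $\Lambda$ and $0\leq j\leq4$, the $j$th derivative of the bracket is $o(|x-1|^{4-j})$. By Leibniz's rule, $f_\sigma-f\to0$ in $C^4$ as $\sigma\to0$.

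Near $1$, the function $f_\sigma$ equals $P(x)+\Lambda(x-1)^6$. The last term contributes $-\frac12\Lambda(r-1)^6/r^5$ to $\Psi_{1/2}(r)$. It leaves $\Psi_{1/2}^{(4)}(1)$ unchanged and lowers $\Psi_{1/2}^{(6)}(1)$ by $360\Lambda$. Choose $\Lambda$, independently of $\sigma$, so large that \eqref{eq:six} fails at $\tau=1/2$. For all small $\sigma$, Step~2 gives $f_\sigma\in\mathcal{A}$, and Theorem~\ref{thm:six} shows that $f_\sigma$ is not entropic.

\subsection{Details of Example~\ref{ex:closed}}\label{app:closed}

Put $\omega=1000$ and $\beta=10^{-15}(\omega^2+\frac14)$. Then $x^2f''(x)=x+s(x)$, where
\[
s(x)=\sqrt{x}\bigl(\tfrac14+\beta\cos(\omega\log x)\bigr)>0.
\]
Thus $f$ is a generator. It has regular growth with $\eta=1$, since $\varphi(x)/x\to\frac12$. Differentiation gives
\begin{align*}
s'(x)&=x^{-1/2}\Bigl(\tfrac18+\tfrac{\beta}{2}\cos(\omega\log x)-\beta\omega\sin(\omega\log x)\Bigr),\\
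-s''(x)&=x^{-3/2}\Bigl(\tfrac1{16}+\beta(\omega^2+\tfrac14)\cos(\omega\log x)\Bigr).
\end{align*}
As $\beta(\omega^2+\frac14)<0.0011$, we have $s\leq0.251\,x^{1/2}$, $|s'|\leq0.126\,x^{-1/2}$, and $-s''\geq0.06\,x^{-3/2}$. Hence
\[
s+\frac{2(s')^2}{-s''}\leq(0.251+0.53)\sqrt{x}\leq\frac{1+x}{2},
\]
which is \eqref{eq:AG} with $\eta=1$ and $\ell=3/2$.

By \eqref{eq:Psi2}, $\Psi_{1/2}''(r)=r^{-1}-\frac18r^{-3/2}-\frac\beta2\operatorname{Re}r^{-z}$, where $z=\frac32+\mathrm{i}\omega$. The second and fourth derivatives of $r^{-z}$ at $1$ are $z(z+1)$ and $z(z+1)(z+2)(z+3)$. Taking real parts,
\begin{align*}
\Psi_{1/2}^{(4)}(1)&=2-\tfrac{15}{32}+\tfrac\beta2\bigl(\omega^2-\tfrac{15}{4}\bigr)<1.54,\\
\Psi_{1/2}^{(6)}(1)&=24-\tfrac{945}{128}-\tfrac\beta2\bigl(\omega^4-\tfrac{103}{2}\omega^2+\tfrac{945}{16}\bigr)<-482.
\end{align*}
At $\tau=1/2$, the left side of \eqref{eq:six} is therefore less than $-120.5+73.92<0$. By Theorem~\ref{thm:six}, some $f$-profile violates \eqref{eq:MMRV} for some $m$.

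\end{document}
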